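# Highest Determinant First: A Sharp Speed Threshold for Online Job Scheduling with Finite-Dimensional Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online preemptive scheduling in which every job $j$ has its own nondecreasing cost function $g_j(t)$. If all cost functions are multiples of one basis function, the highest-density-first rule is known to be optimal for the fractional objective. If they are arbitrary, no constant speed gives a constant competitive ratio. We ask what speed is needed when the cost functions lie in a linear space of dimension $d$, and we show that in the worst case the answer is exactly $d$. On a single machine that can divide its speed among jobs, processing the at most $d$ jobs whose density vectors have the highest determinant is $d$-speed $1$-competitive for the fractional objective. No convexity or curvature assumption is needed. For the integral objective, with one job processed at a time, this gives a $(1+\epsilon)d$-speed $\frac{2(1+\epsilon)}{\epsilon}$-competitive algorithm. Conversely, for the basis $e^t,e^{t^2},\ldots,e^{t^d}$, no randomized algorithm with speed below $d$ has a bounded ratio for either objective. For densities in a convex cone, we determine the exact speed at which an algorithm that does not see the basis functions can match the fractional optimum. Finally, on identical machines with migration, a speed below $d+1$ matches the fractional optimum.

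## I. Introduction

Many performance metrics in job scheduling have the form $\sum_j g_j(C_j)$, where $C_j$ is the completion time of job $j$ and $g_j$ is nondecreasing. Weighted flow time, weighted tardiness, and discounted completion time are examples. In the online setting, a job and its cost function become known only at the release time $r_j$. Since strong lower bounds hold at equal speeds, one usually compares an online algorithm on a faster machine with the offline optimum on a unit-speed machine [4]. One also considers the *fractional* objective, in which a job pays in proportion to its unprocessed part.

Two extreme cases are understood. If $g_j(t)=w_jg(t)$ for a common basis function $g$, then the highest-density-first (HDF) rule minimizes the fractional objective without extra speed, whatever $g$ is [1], [2]. If the functions $g_j$ are arbitrary, no online algorithm is $O(1)$-speed $O(1)$-competitive [3]. Etesami [1] moves away from the first case by bounding the *curvature* of the costs. In this paper we keep their shape arbitrary and increase the number of basis functions:

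*How much speed is needed if the cost functions are linear combinations of $d$ common functions?*

This model contains polynomial costs of degree at most $d$, mixtures of $d$ discount or inflation rates, and holding costs that depend linearly on $d$ time-varying prices.

If the basis functions are nondecreasing and all coefficients are nonnegative, one can simply run a copy of HDF for each basis function. That argument fails for linear combinations in general. Already in dimension three, the admissible costs need not be nonnegative combinations of any finite family of nondecreasing functions (Example 1). It is therefore not evident that any finite speed suffices. We show that speed $d$ does, and that in the worst case the fractional competitive ratio drops from infinity to one exactly at that speed.

### A. Related Work

The offline problem with general costs was studied in [5]. For weighted flow time, HDF was analyzed under speed augmentation in [6], and the work done by greedy schedules on identical machines of speed $2-\frac1m$ was analyzed in [7]. For costs $w_jg(t-r_j)$, HDF is $(2+\epsilon)$-speed $O(1)$-competitive [3]. For job-dependent concave differentiable costs, speed $1+\epsilon$ gives a bounded ratio [2].

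The closest work is [1]. Its single-machine algorithm recomputes the offline optimum of the remaining jobs at every arrival. That algorithm is $2K$-speed $2$-competitive for the fractional objective, where $K=1+\sup_{j,t}(t-r_j)g_j''(t)/g_j'(t)$, provided that the costs have a *monotone substitute* property. The same algorithmic idea is analyzed for weighted flow time in more general machine environments in [8]. A two-dimensional case, with linear and exponential penalties, is studied at unit speed in [9], where the ratios depend on the number of jobs and on their weights. To our knowledge, the dimension of the cost space has not been considered as a parameter. It is incomparable with curvature, since either can be finite while the other is not.

Several of our tools are borrowed. A basis of maximum determinant is an Auerbach basis, known in online learning as a barycentric spanner [10]. Nested windows with rapidly growing weights are adapted from the lower bounds on speed for deadline scheduling in [11]. Section V uses standard facts about self-concordant barriers [12], and an order-theoretic description of Minkowski asymmetry that appears in [13].

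### B. Organization and Contributions

Section II defines the problem and shows that the recomputation algorithm of [1] has an unbounded ratio at every speed, already for $d=2$. Section III proves a comparison principle for schedules that need not process the most expensive job. Section IV contains the main results: a $d$-speed $1$-competitive algorithm for the fractional problem (Theorem 1) and a matching lower bound on the speed (Theorem 2). Section V treats densities in a convex cone, where the required speed can be far below the dimension. Section VI treats multiple machines, and Section VII lists open questions. Omitted proofs are in the two appendices. Table I compares the results with earlier work.

**Table I.** A pair $(s,c)$ means $s$-speed $c$-competitive, and $c_\epsilon=\frac{2(1+\epsilon)}{\epsilon}$. The new fractional upper bounds use rate allocation. There is one machine unless stated otherwise.

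| Cost functions | Fractional | Integral | Source |
|---|---|---|---|
| One basis function | $(1,1)$ | $(1+\epsilon,\frac{1+\epsilon}{\epsilon})$ | [1], [2] |
| Curvature $K$, monotone substitute | $(2K,2)$ | $(2K(1+\epsilon),c_\epsilon)$ | [1] |
| Dimension $d$ | $(d,1)$ | $((1+\epsilon)d,c_\epsilon)$ | **Theorem 1, Corollary 1** |
| Basis $e^t,\ldots,e^{t^d}$ | unbounded for $s<d$ | unbounded for $s<d$ | **Theorem 2** |
| Densities in a cone $\mathcal C$ | $(\tau(\mathcal C),1)$ | $((1+\epsilon)\tau(\mathcal C),c_\epsilon)$ | **Theorem 3, Lemma 1** |
| Dimension $d$, $m$ identical machines with migration, $s=d+(1-\frac dm)_+$ | $(s,1)$ | $((1+\epsilon)s,c_\epsilon)$ | **Theorem 4** |

## II. Problem Formulation and Preliminary Results

An instance has finitely many jobs. Job $j$ has a release time $r_j\ge0$, a length $v_j>0$, and a nondecreasing cost function $g_j$ on $[r_j,\infty)$ with $g_j(r_j)=0$. All cost and basis functions are continuous and piecewise continuously differentiable.

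A schedule of speed $s$ chooses rates $x_j(t)\ge0$ with $\sum_jx_j(t)\le s$. The remaining length of job $j$ is $v_j(t)=v_j-\int_0^tx_j(u)\,du$. Only the *alive* jobs $\mathcal A(t)=\{j:r_j\le t,\ v_j(t)>0\}$ may be processed. We call a release or a completion an *event*, and write $z_+=\max\{z,0\}$.

Following [1], GICS denotes the problem of minimizing the integral cost $\sum_jg_j(C_j)$ on a single machine. GFCS denotes the problem of minimizing the fractional cost
$$
\sum_j\int_{r_j}^\infty\frac{v_j(t)}{v_j}\,g_j'(t)\,dt. \tag{1}
$$
The fractional cost of job $j$ is at most $g_j(C_j)$. Since $v_j(\cdot)$ is nonincreasing, it is at least $g_j(t)v_j(t)/v_j$ for every $t\ge r_j$.

**Definition 1.** An online algorithm is *$s$-speed $c$-competitive* if it uses speed $s$ and its expected cost on every instance is at most $c$ times the optimal cost at unit speed.

The next lemma removes the need to process several jobs at once. It combines time slicing with the usual fractional-to-integral reduction (see [1]), and is proved in Appendix II.

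**Lemma 1.** Suppose an algorithm is $s$-speed $1$-competitive for GFCS and changes its rates only at events. For every $\epsilon>0$, there is a $(1+\epsilon)s$-speed online algorithm that processes one job at a time, is $(1+\epsilon)$-competitive for GFCS, and is $\frac{2(1+\epsilon)}{\epsilon}$-competitive for GICS.

### A. Finite-Dimensional Cost Functions

**Definition 2.** An instance has *dimension at most $d$* if there are a basis $\phi:[0,\infty)\to\mathbb R^d$ and *density vectors* $\rho_j\in\mathbb R^d$ such that
$$
g_j(t)=v_j\langle\rho_j,\phi(t)-\phi(r_j)\rangle\qquad\forall j,\ t\ge r_j.
$$
The vector $\rho_j$ is revealed at time $r_j$.

The coordinates of $\rho_j$ may be negative, and those of $\phi$ need not be monotone. We only require that $g_j$ be nondecreasing. In other words, the *holding cost* $\langle\rho_j,\phi'(t)\rangle$ is nonnegative for $t\ge r_j$.

Define the *backlog* $\boldsymbol b(t)=\sum_{j:r_j\le t}v_j(t)\rho_j$. Then the fractional cost (1) equals
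$$
\int_0^\infty\langle\boldsymbol b(t),\phi'(t)\rangle\,dt. \tag{2}
$$

**Example 1.** The holding costs $(t-a)^2$, $a>0$, lie in a space of dimension three. Their curvature $K$ is infinite when $a>r_j$. Moreover, they are not nonnegative combinations of finitely many nonnegative functions. Indeed, the nonnegative combinations of $k$ such functions have at most $2^k$ different zero sets.

One might hope to handle bounded dimension with the algorithm of [1, Algorithm 2], which follows an optimal schedule for the alive jobs until the next release. The following proposition, proved in Appendix I, rules this out.

**Proposition 1.** For the basis $\phi(t)=(t,(t-2)_+^2)$, the recomputation algorithm has an unbounded competitive ratio for GFCS at every speed $s\ge1$.

## III. A Comparison Principle for Backlogs

In view of (2), it suffices to compare backlogs at each fixed time $T$. Throughout this section, we consider only the jobs released by time $T$ and give each of them a fixed number $h_j\ge0$. Later, $h_j$ will be the holding cost of job $j$ at time $T$. Starred quantities refer to a benchmark schedule.

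The usual analysis of HDF compares the total remaining length of the jobs with $h_j\ge\lambda$, for every threshold $\lambda$. Our algorithm can lose that comparison (Example 2). We compare the truncated sums $\sum_j\min\{h_j,\lambda\}v_j(t)$ instead.

**Lemma 2.** Suppose that whenever $t\le T$, $v_j(t)>v_j^*(t)$, and $0<\lambda\le h_j$, we have
$$
\int_{r_j}^t\sum_k\min\{h_k,\lambda\}\big(x_k(u)-x_k^*(u)\big)\,du\ge0. \tag{3}
$$
Then $\sum_jh_jv_j(T)\le\sum_jh_jv_j^*(T)$.

*Proof:* Let $\bar h=\max_jh_j$, and consider the continuous function
$$
F(\lambda,t)=\sum_j\min\{h_j,\lambda\}\big(v_j(t)-v_j^*(t)\big),\qquad(\lambda,t)\in[0,\bar h]\times[0,T].
$$
We must show that $F(\bar h,T)\le0$. Suppose that the maximum of $F$ is positive. Among the maximizers, choose $(\lambda,t)$ with the smallest $t$, and subject to that the smallest $\lambda$. Then $\lambda>0$.

The function $F(\cdot,t)$ is piecewise linear and is strictly smaller to the left of $\lambda$. Hence its left derivative at $\lambda$ is positive:
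$$
\sum_{j:h_j\ge\lambda}\big(v_j(t)-v_j^*(t)\big)>0.
$$
Thus some job $j$ has $h_j\ge\lambda$ and $v_j(t)>v_j^*(t)$. In particular, $r_j<t$. The left side of (3) equals $F(\lambda,r_j)-F(\lambda,t)$, so $(\lambda,r_j)$ is also a maximizer. This contradicts the choice of $t$. ∎

**Definition 3.** A rate vector $x$ supported on a nonempty set of jobs $A$ *covers* $A$ with respect to $h$ if $\sum_{k\in A}x_kh_k\ge\max_{j\in A}h_j$.

Let $h_A=\max_{j\in A}h_j$. For $k\in A$ and $0<\lambda\le h_A$, we have $\min\{h_k,\lambda\}\ge\lambda h_k/h_A$. Therefore, every covering vector satisfies
$$
\sum_kx_k\min\{h_k,\lambda\}\ge\lambda\qquad\forall\lambda\in(0,h_A]. \tag{4}
$$

**Lemma 3.** Suppose $x(t)$ covers $\mathcal A(t)$ with respect to $h$ whenever $t\le T$ and $\mathcal A(t)\ne\emptyset$. Then $\sum_jh_jv_j(T)\le\sum_jh_jv_j^*(T)$ for every unit-speed benchmark.

*Proof:* Let $v_j(t)>v_j^*(t)$ and $0<\lambda\le h_j$. Then $j\in\mathcal A(u)$ for all $u\in[r_j,t]$. For these $u$, inequality (4) and $\sum_kx_k^*(u)\le1$ give
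$$
\sum_kx_k(u)\min\{h_k,\lambda\}\ge\lambda\ge\sum_kx_k^*(u)\min\{h_k,\lambda\}.
$$
Hence (3) holds, and Lemma 2 applies. ∎

## IV. A Sharp Speed Threshold for the GFCS Problem

To use Lemma 3, we need a single rate vector that covers the alive jobs with respect to their holding costs at all future times. Algorithm 1 provides one. It coincides with HDF for costs of the form $w_jg(t)$.

> **Algorithm 1: Highest Determinant First**
>
> **Input:** Jobs $(r_j,v_j,\rho_j)$ with $\rho_j\in\mathbb R^d$, arriving online.
>
> **Output:** A schedule of speed $d$.
>
> At every event time $t$ with $\mathcal A(t)\ne\emptyset$:
> - Let $k$ be the rank of $\{\rho_j:j\in\mathcal A(t)\}$. If $k=0$, process any alive job at unit rate.
> - Otherwise, choose a set $S$ of $k$ alive jobs that maximizes $|\det(\rho_i:i\in S)|$. Determinants are taken in any fixed basis of the span of the alive densities.
> - Process every job of $S$ at unit rate until the next event.

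**Example 2.** Suppose the alive densities are $(1,0)$, $(0,1)$, and $(0.9,0.9)$. Algorithm 1 processes the first two jobs. If $\phi'=(1,1)$, the job with the highest holding cost is thus left waiting. The two selected jobs nevertheless cover it, because $1+1\ge1.8$.

**Lemma 4.** Let $S$ be the set chosen at time $t$. If $\psi\in\mathbb R^d$ satisfies $\langle\rho_i,\psi\rangle\ge0$ for all $i\in S$, then $\sum_{i\in S}\langle\rho_i,\psi\rangle\ge\langle\rho_j,\psi\rangle$ for every $j\in\mathcal A(t)$.

*Proof:* Write $\rho_j=\sum_{i\in S}c_i\rho_i$. Replacing $\rho_i$ by $\rho_j$ multiplies the determinant by $c_i$, so maximality gives $|c_i|\le1$. Now take the inner product with $\psi$. ∎

**Theorem 1.** On instances of dimension at most $d$, Algorithm 1 is $d$-speed $1$-competitive for GFCS. More strongly, every unit-speed schedule satisfies
$$
\langle\boldsymbol b(T),\psi\rangle\le\langle\boldsymbol b^*(T),\psi\rangle \tag{5}
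$$
for every time $T$ and every $\psi$ such that $\langle\rho_j,\psi\rangle\ge0$ for all jobs with $r_j\le T$.

*Proof:* At most $d$ jobs are processed at any time, each at unit rate. Fix $T$ and $\psi$, and set $h_j=\langle\rho_j,\psi\rangle$. By Lemma 4, the rates cover the alive jobs with respect to $h$ at every time $t\le T$; this is trivial when $k=0$. Lemma 3 now gives (5).

Since all cost functions are nondecreasing, we may take $\psi=\phi'(T)$ for almost every $T$. Integrating over $T$ and using (2) completes the proof. ∎

Combining Theorem 1 with Lemma 1 gives a result in the machine model of [1].

**Corollary 1.** On instances of dimension at most $d$, there is a $(1+\epsilon)d$-speed $\frac{2(1+\epsilon)}{\epsilon}$-competitive algorithm for GICS that processes one job at a time.

**Time Complexity of Algorithm 1:** With $n$ jobs there are at most $2n$ events, and exhaustive search evaluates $O(n^d)$ determinants at each. Alternatively, one can find a set $S$ for which all the coefficients in Lemma 4 satisfy $|c_i|\le1+\epsilon$, in time polynomial in $n$, $d$, and $1/\epsilon$ [10]. Processing its jobs at rate $1+\epsilon$ preserves covering. This gives ratio one at speed $(1+\epsilon)d$.

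**Remark 1.** The algorithm never evaluates $\phi$, so the same schedule works for every basis under which the costs are nondecreasing. Conversely, an algorithm that sees the functions $g_j$ needs no basis in advance. At time $t$, it can use the functions $g_j'/v_j$ of the alive jobs, restricted to $[t,\infty)$, as the vectors in Algorithm 1. The proof is unchanged. Hence speed $d$ suffices whenever these restrictions never span more than $d$ dimensions.

### A. A Matching Lower Bound

We now show that the speed in Theorem 1 cannot be reduced, even if any bounded ratio is acceptable. The hard cost functions are convex and analytic.

**Theorem 2.** Let $s<d$. In each of the following cases, no randomized $s$-speed online algorithm has a bounded competitive ratio for GFCS or for GICS, even if it knows the basis in advance.

(a) The basis is $\phi_\ell(t)=e^{t^\ell}$, $\ell=1,\ldots,d$.

(b) The basis is $\phi_\ell(t)=e^{\Lambda^{\ell-1}t}$, $\ell=1,\ldots,d$, where $\Lambda$ is large enough in terms of $s$ and $d$.

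*Proof:* Fix $c\ge1$. If an algorithm is $c$-competitive for either problem, then its expected fractional cost is at most $c$ times the optimal integral cost. We show that such an algorithm must keep up with $d$ streams of jobs, each of load almost one.

*Parameters.* Choose an integer $B\ge2$ with $d(1-1/B)^2>s$, and let $N=B^{d-1}$. Choose $L$ with $e^L-1\ge cBdN$, and let $H=(d+1)LB^d$. Write $f_\ell=\ln\phi_\ell$. For a starting time $t_0\ge1$, define $\Delta_0=0$ and $\Delta_\ell=f_\ell(t_0+H)-f_\ell(t_0)$. Then $\Delta_0\le\Delta_1\le\cdots\le\Delta_d$. We arrange that
$$
f_\ell(t+L)-f_\ell(t)\ge L+N\Delta_{\ell-1}\qquad\forall t\ge t_0,\ 1\le\ell\le d. \tag{6}
$$
For $\ell=1$ this is an equality. Let $\ell\ge2$. In case (a), the left side is at least $\ell Lt_0^{\ell-1}$, while $\Delta_{\ell-1}$ is a polynomial in $t_0$ of degree $\ell-2$. So a large $t_0$ suffices. In case (b), it suffices that $\Lambda\ge1+NH/L=1+(d+1)B^{2d-1}$, which does not depend on $c$.

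*Jobs.* For each level $\ell=1,\ldots,d$, divide $[t_0,t_0+LB^d)$ into consecutive windows of length $LB^\ell$. Call the windows of level one *leaves*, and number them $1,\ldots,N$. Let $\ell(q)$ be the highest level of a window whose last leaf is $q$. Define
$$
y_1=0,\qquad y_{q+1}=y_q+\Delta_{\ell(q)}.
$$
Each window $[r_j,D_j)$ has one job $j$, released at $r_j$, with length $v_j=(1-1/B)(D_j-r_j)$. There are at most $dN$ jobs. Let $p(j)$ and $q(j)$ be the first and last leaves of the window of $j$. If its level is $\ell$, set
$$
G_j(t)=\exp\big(y_{p(j)}+f_\ell(t)-f_\ell(D_j-L)\big),\qquad g_j(t)=G_j(t)-G_j(r_j).
$$
The function $G_j$ is a positive multiple of $\phi_\ell$. We claim that
$$
G_j(D_j-L)=e^{y_{p(j)}},\qquad G_j(t_0+H)\le e^{y_{q(j)+1}},\qquad g_j(D_j)\ge(e^L-1)e^{y_{q(j)}}. \tag{7}
$$
The first relation holds by definition. The second follows from $D_j-L\ge t_0$ and $\ell(q(j))\ge\ell$.

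For the third, every leaf $q$ with $p(j)\le q<q(j)$ has $\ell(q)\le\ell-1$. Hence $y_{q(j)}\le y_{p(j)}+N\Delta_{\ell-1}$, and (6) gives $G_j(D_j)\ge e^{y_{q(j)}+L}$. Also $G_j(r_j)\le G_j(D_j-L)\le e^{y_{q(j)}}$. This proves (7).

*The offline cost.* Let $\mathcal I_q$ be the instance consisting of the jobs with $p(j)\le q$. Exactly $d$ of them, one per level, have windows that contain leaf $q$. Process these $d$ jobs at unit speed, giving priority to lower levels. The one of level $\ell$ finishes by time
$$
r_j+\sum_{i=1}^\ell L(B^i-B^{i-1})=D_j-L.
$$
Every other job of $\mathcal I_q$ has $q(j)<q$. Process those jobs from time $t_0+LB^d$ onward. Their total length is at most $dLB^d$, so they finish by $t_0+H$. By (7), every job costs at most $e^{y_q}$. Thus the optimal integral cost of $\mathcal I_q$ is at most $dNe^{y_q}$.

*The online cost.* Fix a job $j$. On $\mathcal I_{q(j)}$, the fractional cost of the algorithm is at least $g_j(D_j)v_j(D_j)/v_j$. By (7) and the offline bound,
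$$
\mathbb E\left[\frac{v_j(D_j)}{v_j}\right]\le\frac{cdN}{e^L-1}\le\frac1B. \tag{8}
$$
The instances $\mathcal I_{q(j)}$ and $\mathcal I_N$ have the same releases before time $D_j$. Therefore (8) also holds on $\mathcal I_N$, for every job $j$.

The total length in $\mathcal I_N$ is $d(1-1/B)LB^d$. So the expected work of the algorithm during $[t_0,t_0+LB^d]$ is at least $d(1-1/B)^2LB^d>sLB^d$. This is impossible at speed $s$. ∎

Theorem 2 concerns the worst space of each dimension. A particular space may need less speed.

## V. Densities in a Convex Cone

We next show how the geometry of the densities can reduce the speed. Let $\mathcal C\subset\mathbb R^d$ be a closed, convex, pointed cone with nonempty interior, and let $\mathcal C^*$ be its dual. Write $a\preceq z$ if $z-a\in\mathcal C$.

A *$\mathcal C$-instance* has $\rho_j\in\mathcal C$ for all $j$ and $\phi'(t)\in\mathcal C^*$ for almost all $t$. As in [3], we call an algorithm *oblivious* if it does not see $\phi$. Algorithm 1 is oblivious.

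A *base* of $\mathcal C$ is a section $Q=\{a\in\mathcal C:\langle a,\psi\rangle=1\}$ with $\psi\in\operatorname{int}\mathcal C^*$. Its *Minkowski asymmetry* $\mu(Q)$ is the least $\mu\ge0$ such that $z-Q\subseteq\mu(Q-z)$ for some $z\in Q$. Define
$$
\tau(\mathcal C)=1+\sup\{\mu(Q):Q\text{ is a base of }\mathcal C\}.
$$
The following lemma is proved in Appendix II.

**Lemma 5.** The number $\tau(\mathcal C)$ is the least $s$ with the following property: every finite nonempty $A\subset\mathcal C$ has a point $z\in\operatorname{conv}A$ with $a\preceq sz$ for all $a\in A$. Moreover, $\tau(\mathcal C)\le d$. If $\mathcal C$ has a $\nu$-logarithmically homogeneous self-concordant barrier, then $\tau(\mathcal C)\le\nu$.

**Theorem 3.** An oblivious $s$-speed algorithm that is $1$-competitive for GFCS on all $\mathcal C$-instances exists if and only if $s\ge\tau(\mathcal C)$.

*Proof:* Let $s\ge\tau(\mathcal C)$. At every event, Lemma 5 provides rates of total $\tau(\mathcal C)$ on the alive jobs such that $\rho_j\preceq\sum_kx_k\rho_k$ for every alive $j$. These rates cover the alive jobs with respect to $h_j=\langle\rho_j,\psi\rangle$, for every $\psi\in\mathcal C^*$. Lemma 3 gives $\boldsymbol b(T)\preceq\boldsymbol b^*(T)$ for all $T$, and (2) gives ratio one.

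Now let $s<\tau(\mathcal C)$, and take a set $A$ for which the property in Lemma 5 fails. For each $a\in A$, release at time zero a job of length one and density $a$. Let $y_a$ be the expected work done on that job by time one. These numbers do not depend on $\phi$, and $\sum_ay_a\le s$.

The vector $\sum_ay_aa$ cannot dominate all of $A$, since it would still do so after increasing the $y_a$ to have sum $s$. Hence there are $a^*\in A$ and $\psi\in\mathcal C^*$ with $\sum_ay_a\langle a,\psi\rangle<\langle a^*,\psi\rangle$.

Let $\phi'=\psi/\delta$ on $[1-\delta,1]$ and $\phi'=0$ elsewhere. The expected cost of the algorithm is at least $\sum_a(1-y_a)\langle a,\psi\rangle$. Processing $a^*$ first at unit speed costs at most $\sum_a\langle a,\psi\rangle-(1-\delta)\langle a^*,\psi\rangle$. For small $\delta$, this is strictly less. ∎

For three standard families of cones, the ratio jumps from infinity to one at $\tau(\mathcal C)$, even for algorithms that see the basis.

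**Corollary 2.** We have $\tau=d$ for polyhedral cones in $\mathbb R^d$, $\tau=k$ for the cone of $k\times k$ positive semidefinite matrices, and $\tau=2$ for second-order cones of dimension at least two. For each of these cones, every $s<\tau$, and every $c$, there is a basis $\phi$ for which no randomized $s$-speed algorithm is $c$-competitive on $\mathcal C$-instances, even if it knows $\phi$.

*Proof:* Let $k$ denote the claimed value of $\tau$. Lemma 5 gives $\tau\le k$. In the last two cases, we use the barriers $-\ln\det Z$ and $-\ln(z_1^2-z_2^2-\cdots-z_d^2)$, whose parameters are $k$ and $2$ [12].

In each case there are $a_1,\ldots,a_k\in\mathcal C$ and $\psi_1,\ldots,\psi_k\in\mathcal C^*$ with $\langle a_\ell,\psi_\ell\rangle=1$ and $\langle a_\ell,\psi_i\rangle=0$ for $i>\ell$:

- For a polyhedral cone, take a chain of faces $\{0\}=F_0\subsetneq\cdots\subsetneq F_d=\mathcal C$. Choose $a_\ell\in F_\ell\setminus F_{\ell-1}$ and a suitably scaled $\psi_\ell$ that exposes $F_{\ell-1}$.
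- For the semidefinite cone, take $a_\ell=\psi_\ell=e_\ell e_\ell^{T}$.
- For the second-order cone, take $a_\ell=\psi_\ell=(e_1+(-1)^\ell e_2)/\sqrt2$.

Set $\phi(t)=\sum_i\delta^{-i}e^{t^i}\psi_i$. Then
$$
\langle\delta^\ell a_\ell,\phi(t)\rangle=e^{t^\ell}+\sum_{i<\ell}\delta^{\ell-i}\langle a_\ell,\psi_i\rangle e^{t^i}.
$$
Take the construction of Theorem 2(a) for dimension $k$ and ratio $2c$, and replace $e^{t^\ell}$ by this function. Holding costs can only increase. For small $\delta$, the costs of the finitely many offline schedules in that proof at most double. Hence ratio $c$ is impossible at speed $s<k$. By Theorem 3, this also gives $\tau\ge k$. ∎

**Example 3.** Let $\xi(t)\in\mathbb R^k$ be an external signal. If the holding cost of job $j$ is $\xi(t)^TR_j\xi(t)$ with $R_j$ positive semidefinite, then speed $k$ matches the fractional optimum, although the dimension can be $k(k+1)/2$. If it is $w_j+\langle u_j,\xi(t)\rangle$ with $\|u_j\|_2\le w_j$ and $\|\xi(t)\|_2\le1$, then speed two suffices for every $k$. The scheduler never observes the signal.

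## VI. Multiple Machines

The multiple-machine model of [1] has machine-dependent lengths and costs, and every job is dispatched irrevocably on arrival. In that model, a bound on the dimension is not enough. The proof is in Appendix I.

**Proposition 2.** On two unrelated machines with costs $g_{ij}(t)=w_{ij}(t-2)_+^2$, no randomized immediate-dispatch nonmigratory algorithm has a bounded ratio at any fixed speed, for either objective.

We therefore consider $m$ identical machines with migration. At speed $s$, the feasible rates satisfy $x_j(t)\le s$ and $\sum_jx_j(t)\le sm$. Let the *single-machine rule* be either Algorithm 1, with speed $\sigma=d$, or the rule of Theorem 3, with speed $\sigma=\tau(\mathcal C)$.

> **Algorithm 2: An Online Algorithm for Identical Machines**
>
> **Input:** Jobs $(r_j,v_j,\rho_j)$ arriving online, and a single-machine rule of speed $\sigma$.
>
> **Output:** A schedule on $m$ machines of speed $s=\sigma+(1-\sigma/m)_+$.
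>
> At every event:
> - Form an auxiliary instance from the alive jobs. Each has length $s$, keeps its density vector, and is released at time zero.
> - Simulate the single-machine rule on this instance for $sm/\sigma$ time units.
> - Until the next event, use as the rate $x_j$ the amount of work that job $j$ received in the simulation.

**Theorem 4.** On $m$ identical machines with migration, Algorithm 2 is $s$-speed $1$-competitive for the fractional objective. Here $s=\sigma+(1-\sigma/m)_+$, with $\sigma=d$ for instances of dimension at most $d$ and $\sigma=\tau(\mathcal C)$ for $\mathcal C$-instances. Speed $(1+\epsilon)s$ gives ratio $\frac{2(1+\epsilon)}{\epsilon}$ for the integral objective. The lower bound of Theorem 2 holds for every $m$.

*Proof:* The rates are feasible by construction. Fix a time $T$ at which $\phi$ is differentiable, and let $h_j=\langle\rho_j,\phi'(T)\rangle$ for the jobs released by $T$. We verify (3) by splitting time into two parts, as in [7].

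Let $t\le T$, $v_j(t)>v_j^*(t)$, and $0<\lambda\le h_j$. Job $j$ is alive at every $u\in[r_j,t]$. If $x_j(u)=s$, then $\sum_kx_k(u)\min\{h_k,\lambda\}\ge\lambda s$. If $x_j(u)<s$, then $j$ was alive throughout the corresponding simulation. Integrating (4) over that simulation gives $\sum_kx_k(u)\min\{h_k,\lambda\}\ge\lambda sm/\sigma$.

Let $\theta$ be the fraction of $[r_j,t]$ during which $x_j=s$. The benchmark does at most $t-r_j$ work on job $j$, and the algorithm does less. Hence $\theta\le1/s$. The left side of (3) is at least
$$
\lambda(t-r_j)\Big(s\theta+(1-\theta)\frac{sm}{\sigma}-m\Big).
$$
The last factor is affine in $\theta$. It is nonnegative at $\theta=0$ because $s\ge\sigma$. At $\theta=1/s$ it equals $1+(s-1)m/\sigma-m$, which is nonnegative because $s\ge\sigma+1-\sigma/m$. Thus (3) holds, and Lemma 2 and (2) give ratio one. The integral bound follows from Lemma 1, whose proof covers identical machines.

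For the lower bound, use $m$ copies of each job in the proof of Theorem 2, and choose $L$ with $e^L-1\ge mcBdN$. The offline bound is multiplied by $m$, so (8) still holds for every job. The total length and the total capacity are both multiplied by $m$, and the same contradiction follows. ∎

Consequently, the worst-case speed threshold in dimension $d$ is exactly $d$ when $m\le d$, and it lies in $[d,d+1)$ for every $m$.

## VII. Conclusions and Future Directions

We showed that the optimality of HDF for one basis function is the case $d=1$ of a sharp statement. On a single machine, speed $d$ matches the fractional optimum for every $d$-dimensional space of nondecreasing costs, and for some spaces no smaller speed gives a bounded ratio.

Three questions remain open here. First, for the integral objective we have not decided whether a bounded ratio is possible at speed exactly $d\ge2$. Second, for $m>d$ identical machines, our bounds on the threshold differ by $1-d/m$. Third, Theorem 3 concerns ratio one and oblivious algorithms. For cones other than those of Corollary 2, a bounded ratio may be possible below $\tau(\mathcal C)$, and it would be interesting to describe that threshold geometrically.

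## Appendix I: Two Negative Results

**Proof of Proposition 1:** Let $M\ge s$. At time zero, release job 1 with $v_1=1$ and $g_1(t)=M(t-2)_+^2$, and job 2 with $v_2=2s$ and $g_2(t)=2st$. By integration by parts, the fractional cost of a plan is
$$
\int_0^\infty\big(M(t-2)_+^2\,x_1(t)+t\,x_2(t)\big)\,dt.
$$
An optimal plan at speed $s$ has $x_1+x_2=s$ almost everywhere on $[0,2+1/s]$, since otherwise later work could be moved earlier at a strict gain. It therefore minimizes $\int(M(t-2)_+^2-t)x_1(t)\,dt$.

The coefficient of $x_1$ strictly decreases until time $2+1/(2M)$ and strictly increases afterwards. So job 1 is planned at full speed on an interval of length $1/s$ containing that time. In particular, it has not started by time $2-1/s$.

At time $2-1/s$, release job 3 with length $1/s$ and the same density as job 1. At time $2+1/(2s^2)$, at least $1/(2s)$ units of jobs 1 and 3 remain. Hence the algorithm pays at least $M/(8s^5)$.

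A unit-speed schedule processes job 1 on $[0,1]$, job 3 on $[2-1/s,2]$, and job 2 afterwards. Its cost does not depend on $M$, so the ratio is unbounded. ∎

**Proof of Proposition 2:** Suppose an algorithm is $s$-speed $c$-competitive, where $s,c\ge1$. Take an integer $n\ge3s+1$, and let $Z=n(6sn)^2$ and $R=4cnZ$. Job $k\in\{1,\ldots,n\}$ is released at time $k/n$. It has length $1$ and weight $W$ on machine 1, and length $6s$ and weight $R^k$ on machine 2.

Suppose the instance ends with job $k$. An offline schedule finishes that job on machine 1 at no cost and puts the others on machine 2. Its integral cost is at most $ZR^{k-1}$.

If the algorithm sends job $k$ to machine 2, at least half of it remains at time $3$, which costs at least $R^k/2$. So this happens with probability at most $2cZ/R=1/(2n)$. The same probability applies on the full instance.

Thus, with probability at least $1/2$, all $n$ jobs go to machine 1. At least one unit of work then remains there at time $3$. The expected cost is at least $W/2$, while the offline bound does not depend on $W$. A large $W$ gives a contradiction. ∎

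## Appendix II

**Proof of Lemma 1:** Simulate the given algorithm, and let $\eta=\frac{\epsilon}{2(1+\epsilon)}$. After its $k$th event, cut time into slots of length $\delta_k=2^{-k}\eta\min_jv_j/s$, where the minimum is over the jobs alive in the simulation.

In each slot, process the jobs one after another, giving job $j$ the amount $(1+\epsilon)x_j\delta_k$. Idle in place of a job that is already finished. On identical machines, use the wrap-around rule of [14] within the slot. When the next event occurs, abandon the current slot.

At any time, at most one slot of each length $\delta_k$ is incomplete. The simulated work on job $j$ in incomplete slots is therefore at most $\sum_{k\ge1}2^{-k}\eta v_j=\eta v_j$. Let $u_j$ and $\tilde u_j$ be the remaining fractions of job $j$ in the simulated and the new schedule. Then, at all times,
$$
\tilde u_j\le\big(1-(1+\epsilon)(1-u_j-\eta)\big)_+=\big((1+\epsilon)u_j-\epsilon/2\big)_+.
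$$
Hence $\tilde u_j\le(1+\epsilon)u_j$ and $\mathbf 1\{\tilde u_j>0\}\le\frac{2(1+\epsilon)}{\epsilon}u_j$. Multiply by $g_j'$, integrate, and sum over $j$. Both claims follow, because the fractional optimum is at most the integral optimum. ∎

**Proof of Lemma 5:** Let $\gamma(\mathcal C)$ be the infimum of the numbers $s$ with the stated property. It is attained by compactness of $\operatorname{conv}A$, and it is at least one. Lemma 4 gives $\gamma(\mathcal C)\le d$, with $z$ the average of the chosen vectors.

To prove an upper bound on $\gamma(\mathcal C)$, it suffices to treat sets $A\subset\operatorname{int}\mathcal C$. Indeed, one can translate $A$ by a small interior vector and pass to the limit.

Let $Q$ be a base, $a,z\in Q$, and $s\ge1$. Then $a\preceq sz$ holds if and only if $sz-a\in(s-1)Q$, that is, $z-a\in(s-1)(Q-z)$. Therefore, as in [13],
$$
s\ge1+\mu(Q)\iff\exists z\in Q\ \ \forall a\in Q:\ a\preceq sz. \tag{9}
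$$

*Step 1: $\tau(\mathcal C)\le\gamma(\mathcal C)$.* For a base $Q$, the compact sets $\{z\in Q:a\preceq\gamma(\mathcal C)z\}$, $a\in Q$, have the finite intersection property. So they have a common point, and (9) applies.

*Step 2: $\gamma(\mathcal C)\le\tau(\mathcal C^*)$.* Let $s=\tau(\mathcal C^*)$, which is finite by Step 1 applied to $\mathcal C^*$. Let $P=\operatorname{conv}A\subset\operatorname{int}\mathcal C$. For $z\in P$, define
$$
\Gamma(z)=\big\{\psi\in\mathcal C^*:\ \langle z,\psi\rangle=1,\ \ s\langle z,\chi\rangle\psi-\chi\in\mathcal C^*\ \ \forall\chi\in\mathcal C^*\big\}.
$$
This set is nonempty by (9), applied to the base of $\mathcal C^*$ defined by $z$. It is convex, and $\Gamma$ has a closed graph. Since $P$ is compact and lies in the interior of $\mathcal C$, all the sets $\Gamma(z)$ lie in one closed ball $U$.

Apply Kakutani's fixed-point theorem on $P\times U$ to the map
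$$
(z,\psi)\mapsto\arg\max_{p\in P}\langle p,\psi\rangle\times\Gamma(z).
$$
We obtain $z\in P$ and $\psi\in\Gamma(z)$ with $\langle a,\psi\rangle\le\langle z,\psi\rangle=1$ for all $a\in A$. For every $\chi\in\mathcal C^*$, it follows that
$$
\langle a,\chi\rangle\le s\langle z,\chi\rangle\langle a,\psi\rangle\le s\langle z,\chi\rangle.
$$
Hence $a\preceq sz$.

Applying both steps to $\mathcal C$ and to $\mathcal C^*$ gives
$$
\tau(\mathcal C)\le\gamma(\mathcal C)\le\tau(\mathcal C^*)\le\gamma(\mathcal C^*)\le\tau(\mathcal C),
$$
so $\tau(\mathcal C)=\gamma(\mathcal C)$.

*Step 3: the barrier bound.* Let $\Phi$ be the barrier, and let $\|a\|_z^2=\langle a,\nabla^2\Phi(z)a\rangle$. We use three facts from [12, Chapter 2], valid for $z\in\operatorname{int}\mathcal C$:

- $\langle z,-\nabla\Phi(z)\rangle=\nu$.
- $\|a\|_z\le\langle a,-\nabla\Phi(z)\rangle$ for every $a\in\mathcal C$.
- $z-a\in\mathcal C$ whenever $\|a\|_z\le1$.

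Let $z$ minimize $\Phi$ over $P$. First-order optimality and the first fact give $\langle a,-\nabla\Phi(z)\rangle\le\nu$ for all $a\in A$. The other two facts then give $z-a/\nu\in\mathcal C$. Hence $\gamma(\mathcal C)\le\nu$. ∎
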